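# BayesSum at Exponential Sample Sizes: The Exact Error on Hamming Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the error of BayesSum, the discrete form of Bayesian quadrature, for uniform averages over strings of length $d$ with $q$ letters. We take an exponential Hamming kernel with fixed parameter $\lambda$, a flat prior on the mean, and a design that includes each state independently. The design has about $N=e^{Rd}$ nodes, for any fixed $0<R<\log q$. As $d\to\infty$, we obtain the posterior variance and the mean squared error of every integrand, both with exponentially small relative error. There is a phase transition in $R$. Below an explicit threshold the posterior variance is asymptotically $1/N$. Above it, the variance is exponentially smaller, with an exponent set by the Gilbert–Varshamov distance. In this second phase the Gaussian model behind kernel learning curves predicts the interpolation error correctly, but not the integration error. As a result, the cross-validated posterior variance is too small on average for integrands of bounded degree. Finally, random nodes are exponentially suboptimal when $\lambda$ is small. For $q=2$, optimal nodes double the exponent in the limit $\lambda\to0$.

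## 1 Introduction

We study the computation of the average of a function $f$ over the Hamming space $\mathcal X=\mathbb Z_q^d$:
$$
I=\mathbb E_{X\sim\mathbb P}[f(X)]=q^{-d}\sum_{x\in\mathcal X}f(x). \tag{1}
$$
Up to the factor $q^d$, the normalising constant of any Ising or Potts model has this form. Monte Carlo with $N$ samples has mean squared error $\operatorname{Var}(f)/N$.

BayesSum (Kang et al., 2025) replaces the sample mean by the posterior mean of a Gaussian process, and converges much faster in experiments. Its guarantee bounds the error by a multiple of the probability of the states not yet evaluated. For (1) this probability is $1-N/q^d$, so the bound barely decreases until much of $\mathcal X$ has been enumerated. Kang et al. leave the convergence rate open. Their experiments raise two further questions: whether the posterior variance reflects the actual error, and how much can be gained by choosing the nodes.

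We address these questions for (1) and the exponential Hamming kernel with fixed parameter $\lambda$. We let $d\to\infty$ with $N=e^{(R+o(1))d}$, where $0<R<\log q$. The results are as follows.

1. *Exact error.* For a design that includes each state independently, Theorem 1 gives the posterior variance and the mean squared error up to a factor $1+O(N^{-c})$. It makes no assumption on $f$.
2. *A phase transition.* Corollary 1 identifies the rate $R$ above which the posterior variance is exponentially smaller than $1/N$. Below this rate the cross-validated posterior variance matches the mean squared error on average. Above it, the match fails for integrands of bounded degree.
3. *Designed nodes.* Theorem 2 shows that above the threshold no choice of nodes can more than double the exponent of the posterior variance. It also gives explicit nodes that beat random ones exponentially when $\lambda$ is small. For $q=2$ they attain the factor two as $\lambda\to0$.

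## 2 Background and Related Work

### 2.1 Existing results

**Kernel quadrature:** Most convergence theory concerns continuous domains of fixed dimension (Briol et al., 2019; Bandoni et al., 2026; Mahsereci and Karvonen, 2026). Bach (2017) bounds the error for random nodes through an effective dimension. His argument gives our upper bound on the posterior variance up to a factor $N^{o(1)}$, and we reuse it. It does not give the matching lower bound or the constants. Portier and Segers (2019) treat least-squares integration with a growing number of control variates under a small-leverage condition.

**Learning curves:** Treating the eigenfunctions of a kernel as independent Gaussian features leads to formulas for the error of kernel regression (Sollich, 1999; Bordelon et al., 2020; Simon et al., 2023). We call this the *Gaussian model*. Its formula for the test error has been proved for inner-product kernels with $N$ polynomial in $d$ (Mei et al., 2022; Xiao et al., 2022). It has also been proved under abstract concentration assumptions (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). For inner-product kernels those assumptions are verified using polynomials of bounded degree. In our regime the relevant degree is proportional to $d$, and hypercontractivity constants are powers of $N$. We know of no earlier exact result in this regime.

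**Calibration:** Karvonen et al. (2020) and Naslidnyk et al. (2023) compare the orders of the error and of the fitted posterior variance in fixed dimension. Here we compare their leading constants.

### 2.2 BayesSum

The exponential Hamming kernel is $k(x,y)=e^{-\lambda d_H(x,y)}$. Its kernel mean embedding under $\mathbb P$ is a constant $\mu_0$. We give the mean of the Gaussian process a flat prior, as in Karvonen et al. (2018) and in the Stein variant of BayesSum. For a set $A\subset\mathcal X$ of nodes with Gram matrix $\mathbf K$, the posterior mean and variance of $I$ are
$$
\hat I=\frac{\mathbf 1^\top\mathbf K^{-1}f(A)}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1},\qquad
\hat\sigma^2=\frac1{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}-\mu_0 .
$$
The version with zero prior mean is obtained by multiplying both by $\mu_0/(\mu_0+\hat\sigma^2)$.

Write $m_A$ and $v_A$ for the posterior mean and variance functions of $f$. Choosing the kernel amplitude by leave-one-out cross-validation turns $\hat\sigma^2$ into
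$$
\hat\sigma^2_{\rm CV}=\frac{\hat\sigma^2}{|A|}\sum_{x\in A}\frac{(f(x)-m_{A\setminus x}(x))^2}{v_{A\setminus x}(x)} .
$$

### 2.3 The spectrum of the kernel

Let $\chi_a$, for $a\in\mathcal X$, be the characters of $\mathcal X$. The *level* $|a|$ is the number of nonzero coordinates of $a$. Level $j$ has dimension $D_j=\binom dj(q-1)^j$. We write $f_j$ for the projection of $f$ onto it, and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. Put
$$
p=(1-1/q)(1-e^{-\lambda}),\qquad \rho=\frac{p}{(q-1)(1-p)}\in(0,1).
$$
Expanding $k$ one coordinate at a time gives
$$
k(x,y)=\sum_a\mu_{|a|}\chi_a(x-y),\qquad \mu_j=(1-p)^d\rho^j .
$$
Thus $D_j\mu_j$ is the mass function of $\mathrm{Binomial}(d,p)$.

Define
$$
H(t)=t\log(q-1)-t\log t-(1-t)\log(1-t),\qquad u(t)=-\log(1-p)+t\log(1/\rho).
$$
Then $D_j=e^{dH(j/d)+O(\log d)}$ and $\mu_j=e^{-du(j/d)}$. The difference $u(t)-H(t)$ is the binary relative entropy $\mathrm{KL}(t\|p)$.

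Let $\delta\in(0,1-1/q)$ solve $H(\delta)=R$. This is the relative Gilbert–Varshamov distance for linear codes with $e^{Rd}$ cosets. Set
$$
\mathcal E(R)=\begin{cases}R,&R\le H(p),\\ u(\delta)=R+\mathrm{KL}(\delta\|p),&R>H(p),\end{cases}
\qquad
n(\tau)=1+\sum_{j=1}^d\frac{D_j\mu_j}{\mu_j+\tau}.
$$

**Lemma 1.** *Suppose that $n(\tau)=e^{(R+o(1))d}$. Then $\tau=e^{-(\mathcal E(R)+o(1))d}$. For each $\eta>0$, the levels with $|j/d-\max(p,\delta)|>\eta$ contribute an exponentially small fraction of $n(\tau)$.*

*Proof.* Let $\tau=e^{-(y+o(1))d}$ with $0<y<u(1-1/q)$. The $j$th term of $n(\tau)$ is within a factor two of $\min(D_j,D_j\mu_j/\tau)$. Therefore
$$
d^{-1}\log n(\tau)\to\max_t\min\{H(t),\,y-\mathrm{KL}(t\|p)\}.
$$
If $y\le u(p)=H(p)$, the unique maximiser is $p$ and the maximum is $y$. Otherwise the unique maximiser is $u^{-1}(y)$ and the maximum is $H(u^{-1}(y))$. The maximum is continuous and strictly increasing in $y$, and $n$ is monotone. Inverting this relation proves both claims. ∎

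## 3 Methodology and Guarantees

### 3.1 BayesSum with random nodes

The design $A$ contains each state independently with probability $\pi=N/(N+q^d)$, conditioned on $|A|\ge2$. Its size is $(1+o(1))N$ with high probability. Given its size, it is a uniform sample without replacement. From now on $\mathbb E$ denotes expectation over $A$.

Let $\kappa$ solve $n(\kappa)=N$. Define $\ell_0=1$ and
$$
\ell_j=\frac{\mu_j}{\mu_j+\kappa}\quad(j\ge1),\qquad
\gamma_j=\frac1N\sum_{b\in\mathcal X}\ell_{|b|}\,\ell_{|a-b|}\quad(|a|=j).
$$
Since $\sum_b\ell_{|b|}=N$, the Cauchy–Schwarz inequality gives $0\le\gamma_j\le\gamma_0<1$. Finally, put
$$
\theta_j=\frac1{1-\gamma_0}+\frac1{(1-\gamma_j)^2}+\frac1{1-\gamma_j}-2 . \tag{2}
$$

**Theorem 1.** *Fix $q\ge2$, $\lambda>0$ and $R\in(0,\log q)$, and let $d\to\infty$ with $d^{-1}\log N\to R$. There is $c=c(q,\lambda,R)>0$ such that the following hold, uniformly over all $f:\mathcal X\to\mathbb R$.*

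*(a) The posterior variance satisfies $\mathbb E(\hat\sigma^2/\kappa-1)^2=O(N^{-c})$.*

*(b) The estimator is unbiased, and*
$$
\mathbb E(\hat I-I)^2=\frac{1+O(N^{-c})}{N}\sum_{j=1}^d\theta_j\,(1-\ell_j)^2\|f_j\|_2^2 .
$$

*(c) Both $N^{-1}\mathbb E\|f-m_A\|_2^2$ and $\mathbb E\hat\sigma^2_{\rm CV}$ equal*
$$
\frac{1+O(N^{-c})}{N}\sum_{j=1}^d\frac1{1-\gamma_0}\,(1-\ell_j)^2\|f_j\|_2^2 .
$$

The proof is in Appendices A–C. Adding a node changes $\hat I$ by the weight of that node times the interpolation residual there. We show that weights and residuals have no large peaks, and that their moments up to order four are Gaussian. A variance identity then gives (2).

**Remark 1 (Failure of the Gaussian model).** The Gaussian model predicts part (a) and the interpolation error in part (c). For part (b) it predicts $1/(1-\gamma_0)$ in place of $\theta_j$ (Simon et al., 2023). The remaining terms of (2) come from correlations between the weight and the residual at the same point. Cross-validation estimates only the first term.

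### 3.2 The phase transition

Below, $\asymp$ hides constants that depend only on $q,\lambda,R$.

**Corollary 1.** *In the setting of Theorem 1, $\hat\sigma^2=e^{-(\mathcal E(R)+o(1))d}$ in probability.*

*(i) If $R<H(p)$, then $N\hat\sigma^2\to1$ in probability. Moreover, $\mathbb E(\hat I-I)^2/\mathbb E\hat\sigma^2_{\rm CV}\to1$ uniformly over nonconstant $f$.*

*(ii) If $R>H(p)$, let $J=(\delta+o(1))d$ be the largest level with $\mu_J\ge\kappa$. Then $\kappa\asymp\mu_J$ and*
$$
\mathbb E(\hat I-I)^2\asymp\frac1N\sum_{j\ge1}\rho^{2\max(J-j,0)}\|f_j\|_2^2 . \tag{3}
$$
*There is also $c_0>0$ such that, for every fixed $r$ and all large $d$, every nonconstant $f$ of degree at most $r$ satisfies*
$$
\mathbb E(\hat I-I)^2\ge(1+c_0\rho^r)\,\mathbb E\hat\sigma^2_{\rm CV}.
$$

*Proof.* The first claim follows from Lemma 1 and Theorem 1(a).

In case (i), $\ell_j$ is exponentially small for $j/d$ near $p$. The distributions $D_j\mu_j$ and $D_j\ell_j/N$ both concentrate there. Hence
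$$
N\kappa=\kappa+\sum_{j\ge1}D_j\mu_j(1-\ell_j)\to1,\qquad \gamma_0=\frac1N\sum_jD_j\ell_j^2\to0 .
$$
So $\theta_j\to1$ uniformly in $j$.

In case (ii), $p<\delta<1-1/q$. Thus $D_j$ decreases geometrically as $j$ moves down from $J$, and $D_j\mu_j$ does so as $j$ moves up from $J$. It follows that $N\asymp D_J\asymp D_{J+1}$.

We have $\ell_J\ge1/2$, $\ell_{J+1}\in[\rho/2,1/2]$ and $\ell_{j+1}\ge\rho\ell_j$ for $j\ge1$. Consequently
$$
1-\gamma_0\ge\frac{D_{J+1}\ell_{J+1}(1-\ell_{J+1})}N\asymp1,\qquad
\gamma_j\ge\frac{D_J\rho^j}{4N}\asymp\rho^j .
$$
The first bound gives $\theta_j\asymp1$, and hence (3). The last claim follows from the second bound and $\theta_j\ge(1-\gamma_0)^{-1}+3\gamma_j$. ∎

**Remark 2 (Codes).** For prime $q$, equal weights on a linear code give squared worst-case error $\sum\mu_{|a|}$, summed over the nonzero words of the dual code. This is the probability of undetected error of the dual code, and $\mathcal E(R)$ is its classical Gilbert–Varshamov exponent (see Kløve, 2007). Corollary 1 shows that unstructured nodes with BayesSum weights attain exactly this exponent.

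### 3.3 BayesSum with designed nodes

Let $\sigma_*^2$ be the smallest posterior variance over all designs with at most $N$ nodes. It is a lower bound for every active selection rule with this kernel.

**Theorem 2.** *Under the asymptotics of Theorem 1,*
$$
u\Big(\frac{q\delta}{q-1}\Big)-\log(4q)-o(1)\;\le\;-\frac1d\log\sigma_*^2\;\le\;u(2\delta)+o(1).
$$
*In particular:*

- *For $R\ge H(p)$, the optimal exponent is at most $2\mathcal E(R)$.*
- *Random nodes are exponentially suboptimal whenever $\delta\log(1/\rho)>(q-1)\log(4q)$.*
- *For $q=2$ and fixed $R$, the ratio of the optimal exponent to $\mathcal E(R)$ tends to $2$ when first $d\to\infty$ and then $\lambda\to0$.*

*Proof.* We use the two standard descriptions
$$
\hat\sigma^2=\min_{w}\sum_{a\ne0}\mu_{|a|}|\hat w(a)|^2=\max_{h|_A=0}\frac{(\int h\,d\mathbb P)^2}{\sum_{j\ge1}\|h_j\|_2^2/\mu_j}.
$$
Here $w$ ranges over weights on $A$ that sum to one, and $\hat w(a)=\sum_xw_x\chi_a(x)$. Allowing complex weights does not change the minimum.

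For the right inequality, take the least $r$ with $D:=\sum_{j\le r}D_j\ge2N$. Then $r=(\delta+o(1))d$. The real functions of degree at most $r$ that vanish on $A$ form a space of dimension $D'\ge D/2$.

Let $h$ be the sum of the squares of an orthonormal basis of this space. Then $h$ vanishes on $A$, has degree at most $2r$ and mean $D'$, and satisfies $0\le h\le D$. Its variance is at most $D'(D-D')\le D'^2$. Hence $\hat\sigma^2\ge\mu_{\min(2r,d)}$.

For the left inequality, take the largest $r$ with $q\sum_{j\le r}D_j\le N$. Let $s(a)$ be the integer sum of the coordinates of $a\in\{0,\dots,q-1\}^d$, and define
$$
\hat w(a)=\mathbf 1\{q\mid s(a)\}\prod_{i=1}^r\Big(1-\frac{s(a)}{qi}\Big).
$$
The product is a combination of functions of at most $r$ coordinates of $a$. It is therefore the transform of weights on the ball of radius $r$ about $0$. The indicator is the transform of the uniform distribution on the $q$ constant strings. So $w$ is supported on $q$ balls, which contain at most $N$ points, and $\hat w(0)=1$.

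If $s(a)=qs'>0$, then $|\hat w(a)|=\binom{s'-1}{r}\le2^d$. This vanishes unless $s'>r$, which forces $|a|>qr/(q-1)$. Hence $\hat\sigma^2\le(4q)^d\mu_{\lfloor qr/(q-1)\rfloor}$.

The three consequences follow because $u$ is affine, $u(0)\ge0$, $\mathcal E(R)\le u(\delta)$, and $\rho\to0$ as $\lambda\to0$. ∎

The lower bound on $\sigma_*^2$ adapts the dimension count of Rao (1947) and the sum-of-squares method used by Krieg and Vybíral (2023). For $q=2$, the rule is closely related to the decomposition of Lee (2016).

## 4 Examples

**The observed rate:** Above the threshold, the slope of $\mathcal E$ corresponds to a local decay $\hat\sigma\propto N^{-\alpha}$, where
$$
\alpha=\frac{\mathcal E'(R)}2=\frac{\log(1/\rho)}{2\log\big((q-1)(1-\delta)/\delta\big)} .
$$
This equals $1/2$ at the threshold and tends to infinity as $R\to\log q$. No single power law therefore describes BayesSum.

For $q=3$, $\lambda=0.01$ and $R=0.46$, which is about 1000 nodes when $d=15$, we get $\alpha\approx1.08$. Kang et al. report an empirical rate of $1.139$ in that dimension. The comparison is only indicative, since their figure is the error of one integrand at small $d$.

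**Product integrands:** Let $f(x)=\prod_i(1+\psi(x_i))$, where $\psi$ has mean zero and fixed variance $\beta>0$. Then $\|f_j\|_2^2=\binom dj\beta^j$. For $R>H(p)$, equation (3) gives, up to a factor $e^{o(d)}$,
$$
N\,\mathbb E(\hat I-I)^2=\begin{cases}
(1+\beta)^d,&\delta\le\frac\beta{1+\beta},\\[2pt]
\binom dJ\beta^J,&\frac\beta{1+\beta}\le\delta\le\frac{\beta}{\beta+\rho^2},\\[2pt]
\rho^{2J}(1+\beta/\rho^2)^d,&\delta\ge\frac{\beta}{\beta+\rho^2}.
\end{cases}
$$
The first line is the Monte Carlo exponent. BayesSum improves on it exponentially once $\delta>\beta/(1+\beta)$.

## 5 Conclusions

For uniform averages over Hamming spaces and a fixed exponential Hamming kernel, we have found the error of BayesSum with random nodes at every exponential sample size. One threshold, $R=H(p)$, marks both the start of the gain in posterior variance and the failure of cross-validation to estimate the error on average.

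Several questions remain. The proof uses translation invariance, so it does not cover Stein kernels or non-uniform distributions. It does not allow $\lambda$ to be fitted to the data. It gives second moments of the error, not a limit law. For fixed $\lambda$, Theorem 2 leaves a gap in the optimal exponent.

# Supplementary Material

## Appendix A: Bounds on the posterior covariance

**Operators.** All integrals over $\mathcal X$ are with respect to $\mathbb P$. A kernel $K$ acts by $Kh(x)=\int K(x,\cdot)h$. We put $e_x=|\mathcal X|\mathbf 1_{\{x\}}$, so that $\langle e_x,h\rangle=h(x)$.

We rescale $k$ by a constant so that $\kappa=1/N$. This changes none of $\hat I$, $\hat\sigma^2/\kappa$ and $\hat\sigma^2_{\rm CV}$.

The prior precision $\Omega$ has eigenvalue $1/\mu_j$ on level $j\ge1$ and eigenvalue $0$ on constants. Define
$$
T_\tau=(\Omega+1/\tau)^{-1},\qquad T=T_\kappa,\qquad S=NT,\qquad\Gamma(x,y)=NT(x,y)^2 .
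$$
Then $T_\tau(x,x)=\tau n(\tau)$, $T(x,x)=1$ and $\|T\|=1/N$. The eigenvalues of $S$ and $\Gamma$ on level $j$ are $\ell_j$ and $\gamma_j$. We write $\|h\|_T=\|T^{-1/2}h\|_2$.

The posterior covariance $C=C_A$ is self-adjoint. Its range consists of the functions that vanish on $A$, and $C\Omega h=h$ for every such $h$. We have
$$
v(x)=C(x,x),\qquad f-m_A=C\Omega f,\qquad\hat\sigma^2=\langle1,C1\rangle .
$$

**Conventions.** An event is *negligible* if its probability is $N^{-\omega(1)}$. We write $X\lesssim Y$ if $|X|\le N^{o(1)}Y$ outside a negligible event, uniformly in all points and characters involved. The constant $c>0$ depends only on $q,\lambda,R$ and may decrease from line to line.

The nonzero eigenvalues of $\Omega$ lie between $N^{-O(1)}$ and $N^{O(1)}$. So all quantities below are at most $N^{O(1)}$ for every design, and negligible events can be ignored in expectations. In particular, we drop the conditioning on $|A|\ge2$ and set $C_\emptyset=0$.

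Adding or removing a given state changes the probability of a design by a factor of at most $N^{O(1)}$. Hence each estimate for $A$ also holds, outside a negligible event, for all designs that differ from $A$ in at most two states.

**Lemma A.1.** *There is a symmetric set $B\ni0$ with $\mathbb P(B)\le N^{-1-c}$ and the following property. If $n(\tau)=N^{1+o(1)}$ and $x\notin B$, then $|T_\tau(0,x)|\le N^{-c}T_\tau(0,0)$ for large $d$. Moreover, for all $h$,*
$$
\|h\|_4^4\le9N^{-1-c}\|h\|_T^4 . \tag{A.1}
$$

*Proof.* Let $B=\{x:|x|<\eta d\}$. When $q=2$, add the points with $|x|>(1-\eta)d$. Since $R<\log q$, a small $\eta$ gives the bound on $\mathbb P(B)$.

The Krawtchouk functions $K_j=\sum_{|a|=j}\chi_a$ satisfy
$$
\sum_jK_j(x)z^j=(1+(q-1)z)^{d-|x|}(1-z)^{|x|}.
$$
Let $j/d$ lie in a compact subinterval of $(0,1-1/q)$. Put $r=j/((q-1)(d-j))$ and $r'=1+(q-1)r$.

On the circle $|z|=r$, both $1+(q-1)z$ and $1-z$ have modulus at most $r'$. They cannot attain it together, so their product has modulus at most $(1-c)r'^2$. For $q\ge3$ we also have $|1-z|\le(1-c)r'$.

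Thus for $x\notin B$ the generating function has modulus at most $r'^de^{-cd}$. Cauchy's estimate gives
$$
|K_j(x)|\le r'^dr^{-j}e^{-cd}\le(d+1)D_je^{-cd}.
$$
The last step holds because $D_jr^j/r'^d$ is the modal mass of $\mathrm{Binomial}(d,j/d)$. By Lemma 1, the other levels contribute an exponentially small fraction of $T_\tau(0,0)$. This proves the decay. Harrow et al. (2014) prove related Krawtchouk bounds.

For (A.1), split the kernel $T$ according to whether $x-y\in B$, as in Tomas (1975). The near part has norm at most $1$ from $L^1$ to $L^\infty$, and at most $N^{-1-c}$ on $L^2$. For the far part these norms are at most $N^{-c}$ and $2/N$. The Riesz–Thorin theorem gives
$$
\|T^{1/2}\|_{2\to4}^2=\|T\|_{4/3\to4}\le3N^{-(1+c)/2}.\qquad∎
$$

**Lemma A.2.** *There is $L=N^{o(1)}$ such that, outside a negligible event, $C\preceq LT$ and the matrix $(T(x,y))_{x,y\in A}$ has least eigenvalue at least $1/L$.*

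*Proof.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $W$ be a sum of independent positive semi-definite matrices of size at most $|\mathcal X|$. Suppose that each has norm at most $\beta$ and that $\|\mathbb EW\|\le\omega$. Then, except with probability $2|\mathcal X|e^{-d^2/4}$,
$$
\|W-\mathbb EW\|\le d\sqrt{\beta\omega}+d^2\beta,\qquad\text{and so}\qquad\|W\|\le2\omega+2d^2\beta. \tag{A.2}
$$
Let $M=e^{\sqrt d}$, and define $\tau_\pm$ by $n(\tau_+)=N/M$ and $n(\tau_-)=NM$. Then $\tau_-<\kappa<\tau_+$, and $\tau_+/\tau_-=N^{o(1)}$ by Lemma 1.

*Upper bound.* This is the argument of Bach (2017). The operator
$$
T_{\tau_+}^{1/2}\Big(\Omega+\frac1{\tau_+\pi|\mathcal X|}\sum_{x\in A}e_x\otimes e_x\Big)T_{\tau_+}^{1/2}
$$
has mean equal to the identity, and its random summands have norm at most $2/M$. By (A.2) it is at least $1/2$. So every $h$ that vanishes on $A$ satisfies
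$$
\langle h,\Omega h\rangle\ge\tfrac12\langle h,T_{\tau_+}^{-1}h\rangle\ge\frac{\kappa}{2\tau_+}\|h\|_T^2 .
$$
For real $\psi$ we have $\langle\psi,C\psi\rangle=\max_{h|_A=0}\{2\langle\psi,h\rangle-\langle h,\Omega h\rangle\}$. It follows that $C\preceq(2\tau_+/\kappa)T$.

*Lower bound.* Let $G$ have eigenvalues proportional to $\mu_j/(\mu_j+\tau_-)$ for all $j\ge0$, normalised so that $G(x,x)=1$. Then $T\succeq(\tau_-/\kappa)G$ and $\|G\|\le2/(NM)$. By Lemma A.1, $|G(x,y)|\le N^{-c}$ when $x-y\notin B$. It suffices to bound the Gram matrix of $G$ on $A$ from below by $d^{-O(1)}$. We split it into near and far entries.

*Near entries.* Join $x,y\in A$ when $x-y\in B$, and put $s=\lceil\log d\rceil$. The expected number of connected sets of $s$ nodes is at most $Ns^s(N\mathbb P(B))^{s-1}$, which is $N^{-\omega(1)}$. So we may assume that all components have fewer than $s$ nodes.

Multiplication by a character of level one increases squared norms in the reproducing kernel Hilbert space of $G$ by a factor of at most $1/\rho$. By averaging, the same holds for an indicator that fixes one coordinate.

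Given at most $s$ distinct points and one of them, $x$, multiply $G(x,\cdot)$ by one such indicator for each other point. We obtain a function equal to $1$ at $x$ and $0$ at the others, with squared norm at most $\rho^{-s}$. Hence the inverse Gram matrix has diagonal entries at most $\rho^{-s}$, and the Gram matrix is at least $\rho^s/s$.

Deleting the far entries within a component changes this matrix by at most $sN^{-c}$ in norm. The near matrix is block diagonal, so it is at least $d^{-O(1)}$.

*Far entries.* Let $\mathbf F$ be the $\mathcal X\times\mathcal X$ matrix of far entries of $G$. Then $\pi\|\mathbf F\|\le3/M$, and its columns have squared norm at most $2/(\pi M)$.

We decouple as in Bourgain and Tzafriri (1987). Fix a partition of $\mathcal X$ into two parts, which splits $A$ into independent sets $A_1$ and $A_2$. Apply (A.2) to the columns indexed by $A_2$, and then to the squared entries of each row. This gives
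$$
\|\mathbf F_{\mathcal X,A_2}\|^2=O\Big(\frac{d^2}{\pi M}\Big),\qquad\max_x\sum_{y\in A_2}\mathbf F_{xy}^2\le\frac5M .
$$
Conditionally on $A_2$, apply (A.2) to the rows indexed by $A_1$. This gives $\|\mathbf F_{A_1,A_2}\|^2=O(d^2/M)$.

Since $\mathbf F$ has zero diagonal, $\mathbf F_{A,A}$ is four times the average of $\mathbf F_{A_1,A_2}$ over all partitions. By Markov's inequality, $\|\mathbf F_{A,A}\|=O(d/\sqrt M)$ outside a negligible event. This is smaller than every power of $1/d$. ∎

**Consequences.** Lemma A.2 gives $\|C(x,\cdot)\|_T\le L$. Together with (A.1), this shows that for $K\in\{T,C\}$,
$$
\|NK\|\lesssim1,\quad K(x,y)\lesssim1,\quad N\!\int K(x,\cdot)^2\lesssim1,\quad N\!\int|K(x,\cdot)|^r\lesssim N^{-c}\quad(r=3,4). \tag{A.3}
$$
By Schur's test, the kernels $NK(x,y)^2$ and $N|K(x,y)|^3$ have norms $\lesssim1$ and $\lesssim N^{-c}$, respectively, on every $L^r$.

For $x\notin A$, Lemma A.2 applied to $A\cup\{x\}$ gives
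$$
1/v(x)=\min\{\langle h,\Omega h\rangle:h(x)=1,\ h|_A=0\}\le L, \tag{A.4}
$$
because $\Omega\preceq T^{-1}$.

For a character $\chi$, define the *residual field*
$$
\varphi=\varphi_A=C\,T^{-1}\chi=C\Omega\chi+NC\chi .
$$
Let $h$ be the interpolant of $\chi$ on $A$ with least $T$-norm. Lemma A.2 gives $\|h\|_T^2\le L|A|\lesssim N$ and $\|C\Omega h\|_T\le L\|h\|_T$. Since $\chi-h$ vanishes on $A$, we have $C\Omega\chi=\chi-h+C\Omega h$. As $\|\cdot\|_2\le N^{-1/2}\|\cdot\|_T$, we conclude that
$$
\|\varphi\|_2\lesssim1 . \tag{A.5}
$$

## Appendix B: The residual fields

Let $\xi_x=\mathbf 1\{x\in A\}$ and $\nabla_xF=F(A\cup\{x\})-F(A)$. Off $A$, put $\alpha=\varphi/v$ and $\varepsilon=1-1/v$. On $A$, set both to zero. Then $\varphi-\alpha=\varepsilon\varphi$. Write $\tilde\alpha(x)=\alpha_{A\setminus x}(x)$, which does not depend on $\xi_x$.

Gaussian conditioning gives, for $x\notin A$,
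$$
\nabla_xC(y,z)=-\frac{C(y,x)C(x,z)}{v(x)},\qquad\nabla_x\varphi(y)=-C(y,x)\alpha(x). \tag{B.1}
$$
By (A.3) and (A.4), it follows that $\nabla_x\varepsilon(y)\lesssim C(y,x)^2$, including at $y=x$.

The function $T^{-1}\chi-\Omega\varphi$ is orthogonal to all functions that vanish on $A$. It is therefore a combination of the $e_x$ with $x\in A$. Applying $C_{A\setminus x}$ and evaluating at $x$ shows that the coefficients are $\tilde\alpha(x)$. Applying $T$ now yields
$$
\varphi=\chi+S(\varepsilon\varphi)-U, \tag{B.2}
$$
where
$$
U(y)=\sum_{x\in A}T(y,x)\tilde\alpha(x)-S\alpha(y)=\sum_{x\in\mathcal X}\frac{\xi_x-\pi}{1-\pi}\,T(y,x)\tilde\alpha(x).
$$
The last equality uses $\pi/(1-\pi)=N/|\mathcal X|$. In particular $\mathbb EU=0$, and for every functional $F$ of the design,
$$
\mathbb E[U(y)F]=N\!\int T(y,x)\,\mathbb E[\alpha(x)\nabla_xF]\,d\mathbb P(x). \tag{B.3}
$$

The law of $A$ is translation invariant. So the expectation of a product of fields at $y$ equals its value at $0$ times the product of the corresponding characters at $y$.

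We need two concentration inequalities. The Efron–Stein inequality gives $\operatorname{Var}F\le N\int\mathbb E|\nabla_xF|^2d\mathbb P(x)$. For $\nu\ge2$, with norms taken over the design,
$$
\|F-\mathbb EF\|_\nu\le C_\nu\Big\|\Big(N\!\int|\nabla_xF|^2d\mathbb P(x)\Big)^{1/2}\Big\|_\nu+C_\nu N^{1/\nu}\Big\|\max_x|\nabla_xF|\Big\|_\nu . \tag{B.4}
$$
To obtain (B.4), reveal the $\xi_x$ one at a time and apply the Burkholder–Rosenthal inequality to the resulting martingale. Bound its conditional variances using $\|\sum_x\mathbb E[Z_x\mid\mathcal F_x]\|_r\le r\|\sum_xZ_x\|_r$, valid for $Z_x\ge0$ and $r\ge1$. Both inequalities are in Burkholder (1973).

**Lemma B.1.** *We have $(1-\gamma_0)^{-1}\lesssim1$, $\mathbb E\varphi(0)=1+O(N^{-c})$, $\mathbb E\varepsilon(0)^2\lesssim N^{-c}$ and $\max_y\Gamma(\varepsilon^2)(y)\lesssim N^{-c}$.*

*Proof.* For $s>0$, direct calculation gives
$$
n(s\kappa)-N=(1-s)\sum_a\frac{\ell_{|a|}(1-\ell_{|a|})}{\ell_{|a|}+s(1-\ell_{|a|})},\qquad\sum_a\ell_{|a|}(1-\ell_{|a|})=N(1-\gamma_0). \tag{B.5}
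$$
Taking $s=\tau_-/\kappa$ shows that $1-\gamma_0\ge\tau_-/\kappa=N^{-o(1)}$.

Let $\bar v=\mathbb Ev(0)$. By (A.3) and (A.4), both $\bar v$ and $1/\bar v$ are $\lesssim1$. The Efron–Stein inequality, (B.1) and (A.3) give $\operatorname{Var}v(0)\lesssim N^{-c}$.

For $\chi=\chi_a$, write $\mathbb E\varphi=t_a\chi_a$. By (A.5) and Cauchy–Schwarz, $\mathbb E\alpha=(t_a/\bar v+O(N^{-c}))\chi_a$. Taking expectations in (B.2) therefore gives
$$
t_a\big(1-\ell_{|a|}+\ell_{|a|}/\bar v\big)=1+O(N^{-c}).
$$
The eigenvalues of $\mathbb EC$ are $t_a\ell_{|a|}/N$, and they sum to $\bar v$. Hence $n(\bar v\kappa)=N(1+O(N^{-c}))$.

By (B.5), this forces $\bar v=1+O(N^{-c})$, and so $t_a=1+O(N^{-c})$. The bound on $\mathbb E\varepsilon(0)^2$ follows from $\varepsilon\lesssim|v-1|$.

Finally, put $\vartheta(x)=\int\Gamma(y,\cdot)C(\cdot,x)^2$. By (A.3), $\max\vartheta\lesssim N^{-c}$ and $N\int\vartheta\lesssim1$. Since $\nabla_x\Gamma(\varepsilon^2)(y)\lesssim\vartheta(x)$, inequality (B.4) bounds every fixed moment norm of $\Gamma(\varepsilon^2)(y)$ by $N^{-c}$. Markov's inequality and a union bound over $y$ finish the proof. ∎

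**Lemma B.2.** *We have $\max_y|\varphi(y)|\lesssim1$.*

*Proof.* Fix a large even integer $\nu$. In this proof, factors $N^{o(1)}$ may depend on $\nu$, but $c$ does not. Put
$$
m=(\mathbb E|\varphi(0)|^\nu)^{1/\nu},\qquad\Lambda=\max_y|\varphi(y)| .
$$
By translation invariance, $\|\Lambda\|_\nu\le|\mathcal X|^{1/\nu}m$. We take $\nu$ so large that factors $|\mathcal X|^{O(1/\nu)}$ are absorbed by $N^{-c}$.

*Step 1: local averages.* Let $Z(y)=\Gamma(|\varphi|^2)(y)$. Its mean is $\lesssim1$ by (A.5). By (B.1),
$$
\nabla_xZ(y)=-2\operatorname{Re}\big(\alpha(x)\,C[\Gamma(y,\cdot)\bar\varphi](x)\big)+|\alpha(x)|^2\vartheta(x).
$$
By (A.3),
$$
N\|C[\Gamma(y,\cdot)\bar\varphi]\|_2^2\lesssim\Lambda^2N\!\int T(y,\cdot)^4\lesssim\Lambda^2N^{-c},
$$
$$
|C[\Gamma(y,\cdot)\bar\varphi](x)|\le\Lambda N\!\int T(y,\cdot)^2|C(x,\cdot)|\lesssim\Lambda N^{-c}.
$$
Also $\alpha\lesssim\Lambda$ and $N\int\vartheta^2\lesssim N^{-c}$. Thus (B.4) gives $\|Z(y)\|_{\nu/2}\lesssim1+N^{-c}m^2$.

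*Step 2: the remainder in (B.2).* Let $Y=S(\varepsilon\varphi)$. Its mean is $\lesssim1$, because $\mathbb E[\varepsilon\varphi]$ is a multiple of $\chi$ whose coefficient is $\lesssim1$. The product rule gives
$$
\nabla_xY(y)\lesssim\Lambda\,\big|NC[T(y,\cdot)\varepsilon](x)\big|+N\!\int C(x,\cdot)^2|T(y,\cdot)\varphi|+\Lambda N\!\int|C(x,\cdot)|^3|T(y,\cdot)| .
$$
For each of the three terms, take $N$ times the integral of its square over $x$. By (A.3) and Schur's test, the results are respectively
$$
\lesssim\Lambda^2\,\Gamma(\varepsilon^2)(y),\qquad\lesssim Z(y),\qquad\lesssim\Lambda^2N^{-c}.
$$
Each term is also $\lesssim\Lambda N^{-c}$ pointwise. For the first this follows from Cauchy–Schwarz and Lemma B.1, and for the others from Hölder's inequality and (A.3). Hence (B.4) and Step 1 give $\|Y(y)\|_\nu\lesssim1+N^{-c}m$.

*Step 3: closing the estimate.* Multiply (B.2) at $y$ by $F=\bar\varphi(y)|\varphi(y)|^{\nu-2}$ and use (B.3). We have
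$$
\nabla_xF\lesssim|C(y,x)\varphi(x)|\,|\varphi(y)|^{\nu-2}+|C(y,x)\varphi(x)|^{\nu-1}.
$$
Put $V(y)=N\int|T(y,\cdot)C(y,\cdot)||\varphi|^2$. Averaging over $y$ and using Hölder's inequality gives
$$
m^\nu\lesssim(1+\|Y(0)\|_\nu)\,m^{\nu-1}+\|V(0)\|_{\nu/2}\,m^{\nu-2}+\mathbb E\iint N|T(y,x)||C(y,x)|^{\nu-1}|\varphi(x)|^\nu .
$$
In the last term, integrate over $y$ first. By (A.3) that term is $\lesssim N^{-c}m^\nu$.

Next, Cauchy–Schwarz gives $V(y)^2\le Z(y)\cdot N\int C(y,\cdot)^2|\varphi|^2$. Translation invariance, Schur's test and Step 1 then give $\|V(0)\|_{\nu/2}\lesssim(1+N^{-c}m)m$.

Altogether $m^\nu\lesssim m^{\nu-1}+N^{-c}m^\nu$, so $m\lesssim1$. This holds for all large $\nu$, and the lemma follows from Markov's inequality and a union bound. ∎

## Appendix C: Proof of Theorem 1

For $t\in[0,1]$, form a second design $A'$ as follows. Keep each indicator $\xi_x$ with probability $t$, and otherwise redraw it independently.

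For $i=1,\dots,4$, choose $A_i\in\{A,A'\}$ and a character. Let $\varphi_i$ be the corresponding field, and put $\zeta_i=\varphi_i(0)$. Set $t_{ij}=1$ if fields $i$ and $j$ use the same design, and $t_{ij}=t$ otherwise. Let $\gamma_{ij}$ be the eigenvalue of $\Gamma$ on the product of their characters.

**Lemma C.1.** *Uniformly in these choices,*
$$
M_{ij}:=\mathbb E\zeta_i\zeta_j=\frac1{1-t_{ij}\gamma_{ij}}+O(N^{-c}),
$$
$$
\mathbb E\zeta_1\zeta_2\zeta_3\zeta_4=M_{12}M_{34}+M_{13}M_{24}+M_{14}M_{23}-2+O(N^{-c}).
$$

*Proof.* By translation invariance and Lemmas B.1 and B.2, the term $S(\varepsilon\varphi)(0)$ in (B.2) has mean square $\lesssim N^{-c}$. So $\zeta_i=1-U_i(0)$ up to an error of that mean square.

*Second moments.* We have $M_{12}=1+\mathbb E[U_1(0)U_2(0)]+O(N^{-c})$. Expand the product as a sum over pairs of states $x,z$. The terms with $x=z$ give
$$
t_{12}\int\Gamma(0,x)\,\mathbb E[\tilde\alpha_1(x)\tilde\alpha_2(x)]\,d\mathbb P(x)=t_{12}\gamma_{12}M_{12}+O(N^{-c}).
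$$
Here we replaced $\tilde\alpha_i$ by $\varphi_i$, using $\pi\le N^{-c}$ and the bound on $\mathbb E\varepsilon^2$.

For $x\ne z$, the variable $\tilde\alpha_1(x)$ is affine in the indicator of $z$, and $\tilde\alpha_2(z)$ is affine in the indicator of $x$. Let $\Xi(x,z)$ be the expected product of the two slopes, and put $\Xi(x,x)=0$. These terms contribute
$$
t_{12}^2\pi^2|\mathcal X|^2\,(T\Xi T)(0,0).
$$
By (B.1), (A.4) and Lemma B.2, $\Xi(x,z)\lesssim\mathbb E\,C(x,z)^2+N^{-\omega(1)}$. Hence $\|\Xi\|_{\rm HS}^2\lesssim N^{-1-c}$ by (A.3).

The modulus of $(T\Xi T)(y,y)$ does not depend on $y$. Averaging over $y$ bounds the contribution by
$$
N^2\|T\|_{\rm HS}\,\|\Xi\|_{\rm HS}\,\|T\|\lesssim N^{-c},
$$
since $\|T\|_{\rm HS}^2\le1/N$. Solving for $M_{12}$, and using $(1-\gamma_0)^{-1}\lesssim1$, proves the first formula.

*Integration by parts.* Let $\Phi$ be a monomial of degree at most three in the $\zeta_i$. In $\mathbb E[U_1(0)\Phi]$, consider the term indexed by $x$, and condition on the indicators of all other states.

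Expand $\Phi$ to first order about the configuration in which $x$ belongs to neither design. Adding $x$ to $A_i$ changes $\zeta_i$ by $-C_i(0,x)\alpha_i(x)$. The indicators of $x$ in $A_1$ and $A_i$ have covariance $t_{1i}\pi(1-\pi)$.

The quadratic remainders contribute in total $\lesssim N\int|T(0,\cdot)|\,\mathbb E\,C(0,\cdot)^2\lesssim N^{-c}$. We then replace $\alpha_i$ by $\varphi_i$ and remove the restriction $x\notin A\cup A'$. By Cauchy–Schwarz, Lemma B.1 and $\pi\le N^{-c}$, each of these changes costs $O(N^{-c})$. We obtain
$$
\mathbb E[(\zeta_1-1)\Phi]=\sum_it_{1i}\,\mathbb E[W_i\,\partial_i\Phi]+O(N^{-c}),\qquad W_i=N\!\int T(0,\cdot)\,C_i(0,\cdot)\,\varphi_1\varphi_i . \tag{C.1}
$$

*Concentration of $W_i$.* Apply the Efron–Stein inequality to the independent pairs of indicators. It suffices to show that $N\int|\Delta(x)|^2d\mathbb P(x)\lesssim N^{-c}$, where $\Delta(x)$ is the change in $W_i$ when $x$ is added to one or both designs.

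Expand $\Delta$ using (B.1), and let $C$ stand for either covariance. There are four kinds of terms.

1. *Only $C_i$ changes.* The term is $\lesssim|C_i(0,x)|\,|NC_ih(x)|$, where $h=T(0,\cdot)\varphi_1\varphi_i$. We have $\|NC_ih\|_T\lesssim\sqrt N\|h\|_2\lesssim1$. Apply Cauchy–Schwarz, and then (A.1) to both factors.
2. *Only one field changes.* The term is $\lesssim|NCh(x)|$ for some $h$ with $h\lesssim|T(0,\cdot)C_i(0,\cdot)|$. By (A.3), $N\|h\|_2^2\lesssim N^{-c}$.
3. *Both fields change and $C_i$ does not.* The term is bounded by kernels $NC(x,\cdot)^2$ applied to $|T(0,\cdot)C_i(0,\cdot)|$. Use Schur's test and the bound in item 2.
4. *$C_i$ and at least one field change.* The term is bounded by expressions $|C_i(0,x)|\,N\int|T(0,\cdot)|C(x,\cdot)^2$, which are $\lesssim N^{-c}|C_i(0,x)|$. Use $N\int C_i(0,\cdot)^2\lesssim1$.

Hence $\operatorname{Var}W_i\lesssim N^{-c}$. Taking $\Phi=\zeta_i$ in (C.1) identifies $t_{1i}\mathbb EW_i=M_{1i}-1+O(N^{-c})$. Therefore
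$$
\mathbb E[\zeta_1\Phi]=\mathbb E\Phi+\sum_i(M_{1i}-1)\,\mathbb E\,\partial_i\Phi+O(N^{-c}).
$$
This is the recursion for the moments of a Gaussian vector with unit means. Applying it to products of three and then four fields gives the second formula. ∎

**Proof of Theorem 1.** Let $b=NC1$ be the residual field of the constant character. For any character, (B.1) gives
$$
\nabla_x\!\int\varphi=-\frac{b(x)\alpha(x)}N . \tag{C.2}
$$

*(a)* We have $\hat\sigma^2/\kappa=\int b$. Its mean is $1+O(N^{-c})$ by Lemma B.1. Its variance is $\lesssim1/N$ by (C.2), Lemma B.2 and the Efron–Stein inequality.

*(b)* Put $g=f-Sf=\sum_{a\ne0}\hat g(a)\chi_a$, so that $g_j=(1-\ell_j)f_j$. Then $\Omega f=T^{-1}g$, and
$$
f-m_A=\sum_{a\ne0}\hat g(a)\varphi^{(a)},\qquad I-\hat I=\sum_{a\ne0}\hat g(a)F_a,\qquad F_a=\int\varphi^{(a)},
$$
where $\varphi^{(a)}$ is the field of $\chi_a$. By translation invariance, the $F_a$ with $a\neq0$ have mean zero and are mutually orthogonal. This proves unbiasedness. It remains to compute $\mathbb E|F_a|^2$ for $|a|=j\ge1$.

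Let $\mathsf D_xF=F(A\cup\{x\})-F(A\setminus\{x\})$. Expanding $F$ in products of the centred indicators gives the standard identity
$$
\operatorname{Var}F=\pi(1-\pi)\sum_x\int_0^1\mathbb E\big[\mathsf D_xF(A)\,\overline{\mathsf D_xF(A')}\big]\,dt .
$$
Insert (C.2) and replace $\alpha$ by $\varphi$, using Lemmas B.1 and B.2. With primes denoting the fields of $A'$, we get
$$
N\,\mathbb E|F_a|^2=\int_0^1\mathbb E\big[b(0)\,\varphi(0)\,b'(0)\,\overline{\varphi'(0)}\big]\,dt+O(N^{-c}).
$$
The conjugate of $\varphi'$ is the field of $\bar\chi_a$. By Lemma C.1, the integrand equals
$$
\frac1{(1-t\gamma_0)^2}+\frac1{(1-\gamma_j)^2}+\frac1{(1-t\gamma_j)^2}-2+O(N^{-c}).
$$
Since $\int_0^1(1-t\gamma)^{-2}dt=(1-\gamma)^{-1}$, its integral is $\theta_j+O(N^{-c})$. As $\theta_j\ge1$, the error is also a relative error of that order. Summing over $a$ proves (b).

*(c)* Both expectations are translation-invariant quadratic forms in $g$. It therefore suffices to treat $g=\chi_a$.

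Lemma C.1 with $t=1$ gives $\mathbb E\|\varphi\|_2^2=(1-\gamma_0)^{-1}+O(N^{-c})$, which is the first claim.

For the second, put $\Sigma=N^{-1}\sum_{x\in A}|\varphi_{A\setminus x}(x)|^2/v_{A\setminus x}(x)$. Then $\Sigma\lesssim1$. Since $\pi/(1-\pi)=N/|\mathcal X|$,
$$
\mathbb E\Sigma=\mathbb E\int\alpha\bar\varphi=\frac1{1-\gamma_0}+O(N^{-c}).
$$
Finally, $N\hat\sigma^2_{\rm CV}=(N\hat\sigma^2)(N/|A|)\Sigma$. The first two factors equal $1$ up to errors of mean square $O(N^{-c})$, by part (a) and the binomial law of $|A|$. This proves (c). ∎
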